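\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsfonts,amssymb,mathtools,enumerate}

\newtheorem{thm}{\textbf{Theorem}}
\newtheorem{lem}{\textbf{Lemma}}
\newtheorem{pro}{\textbf{Proposition}}
\newtheorem{cor}{\textbf{Corollary}}
\newtheorem{dfn}{\textbf{Definition}}
\newtheorem{rmk}{\textbf{Remark}}
\newtheorem{cnd}{\textbf{Condition}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Rot}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}

\title{\LARGE \bf Relative Damping Can Destroy Global Velocity-Free\\ Attitude Synchronization on $SO(3)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The velocity-free hybrid scheme of Boughellaba, Berkane and Tayebi synchronizes rigid bodies globally over trees, with each agent damped by the output of its own auxiliary system. Whether the agents can also exchange these outputs to obtain relative damping was left open. We show that, with the published potential function, doing so can destroy global stability. The gap condition that makes the scheme global forces the existence of a body axis about which a fast spin triggers no reset and produces a nonzero mean output. For every connected graph, almost all inertia matrices with a major or minor axis near this one, and every positive relative damping gain, there is an open set of initial states from which all angular velocities grow linearly in time. This holds for all values of the other gains if the edge variables have one reset value, and for weak attitude coupling if they have several. We then construct a potential function and a reset rule for which the same torque law is globally asymptotically stabilizing on trees. The construction works for any prescribed gains, given bounds on the degrees and inertias, and adds no state.
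\end{abstract}

\section{Introduction}
In attitude synchronization, a network of rigid bodies must reach a common orientation using information from neighbors only. A typical control law has three terms. A gradient term pulls neighboring attitudes together, an absolute damping term $-k\omega_i$ removes kinetic energy, and a relative damping term $-\bar k\sum_j(\omega_i-\omega_j)$ keeps the group together during the transient. When gyroscopes are absent or have failed, both damping terms must be produced from attitude measurements.

For a single body, the angular velocity can be replaced by the output of a passive filter \cite{LW} or of an auxiliary attitude system \cite{T08}. These ideas were carried over to networks in \cite{LB,AT09}. Continuous time-invariant feedback cannot stabilize an attitude globally \cite{BB}, but hybrid feedback can \cite{MT}. Wang and Tayebi \cite{WT} obtained a particularly simple hybrid design by warping the weighted trace function with one scalar variable that both flows and jumps.

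Using this potential function, Boughellaba, Berkane and Tayebi \cite{BBT} proved global synchronization of heterogeneous bodies over trees, with and without velocity measurements. Their velocity-free law has no relative damping. They suggest restoring it through differences of neighboring auxiliary outputs, which would need no further states. They report that this law converges in simulations and that they found no Lyapunov function for it. Later work extends the hybrid design to $SE(3)$ \cite{LWSZT} and treats vector measurements with almost global guarantees \cite{ABT}. To our knowledge, the stability of the suggested law has remained open.

In this paper, we show that the global result of \cite{BBT} does not extend to that law for any positive relative damping gain. We first prove that every admissible warped trace potential has a \emph{silent axis}. A body spinning fast about this axis can avoid the jump set of its auxiliary system forever, whatever the reset values and the hysteresis width. The mean auxiliary output is then perpendicular to the spin, and the gap condition forces it to be nonzero (Proposition~\ref{p:axis}). This output does not brake the body that produces it, but it accelerates a neighbor spinning about a slightly different body axis. For almost all inertia matrices with a major or minor axis near the silent one, the agents drive one another to infinite speed from an open set of fast initial spins (Proposition~\ref{p:gen} and Theorem~\ref{t:run}). If the edge variables have one reset value, as in the simulations of \cite{BBT}, this happens for all gains, and we compute the exact growth rate. With several reset values, we prove it for weak attitude coupling.

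We then show that the obstruction can be removed (Theorem~\ref{t:gas}). On trees of degree at most $d$, with known bounds on the inertias, a change of the auxiliary potential and its reset parameters restores global stability when $\bar kd<k$. Partial resets cover all larger values of $\bar k$.

Several of our tools are classical. Averaging over fast rigid-body rotations is treated in \cite{CAL}. The role of incremental passivity under diffusive coupling, which motivates a cross term in our Lyapunov function, is explained in \cite{SS}. Partial resets come from reset control \cite{BaB}, and resetting elements are used to model dry friction in \cite{HF}.

Section~\ref{s:pre} fixes the notation and Section~\ref{s:prob} states the problem. Sections~\ref{s:neg} and~\ref{s:pos} contain the negative and the positive result. Section~\ref{s:ex} works out an example with the parameters of \cite{BBT}, and Section~\ref{s:con} concludes. The proofs are in the appendices.

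\section{Preliminaries}\label{s:pre}
\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\mathbb S^2$ for the unit sphere in $\mathbb R^3$. Let $[x]^\times y=x\times y$ and $\Rot(\theta,u)=\exp(\theta[u]^\times)$ for $u\in\mathbb S^2$. For $B\in\mathbb R^{3\times3}$, define $\psi(B)$ by $[\psi(B)]^\times=(B-B^\top)/2$. For $R\in SO(3)$, one has
\begin{equation}\label{e:id}
\begin{gathered}
\tr(B[x]^\times)=-2x^\top\psi(B),\qquad \psi(xy^\top)=\tfrac12\,y\times x,\\
R\,\psi(BR)=\psi(RB).
\end{gathered}
\end{equation}
For a smooth function $U$ on $SO(3)\times\mathbb R$, the vector $g_U(R,\zeta)$ is defined by
\[
\tfrac{d}{d\theta}U(R\exp(\theta[w]^\times),\zeta)\big|_{\theta=0}=2w^\top g_U(R,\zeta),\quad w\in\mathbb R^3 .
\]
A \emph{major} (\emph{minor}) axis of an inertia matrix is a unit eigenvector of its largest (smallest) eigenvalue, which we require to be simple.

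\subsection{Graph Theory}
The agents are the vertices of a connected undirected graph $\mathcal G$ on $\{1,\dots,N\}$, with $N\ge2$. Agent $i$ has neighbor set $\mathcal N_i$ and degree $d_i$. The edges are indexed by $l$ and oriented arbitrarily. The sets $\mathcal M_i^+$ and $\mathcal M_i^-$ contain the edges with head $i$ and tail $i$, respectively.

\subsection{Hybrid Systems Framework}
Solutions are understood as in \cite{GST}, and the jump counter is omitted. Each switching variable below has a \emph{gap} and a positive threshold. The flow set consists of the states where no gap exceeds its threshold. At a jump, one or more variables whose gaps are at least their thresholds are reset, and all other states are unchanged. An equilibrium is \emph{globally asymptotically stable} if it is Lyapunov stable and every maximal solution exists for all $t\ge0$ and converges to it.

\section{Problem Statement}\label{s:prob}
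Agent $i$ has a constant inertia matrix $J_i=J_i^\top>0$ and obeys
\begin{equation}\label{e:body}
\dot R_i=R_i[\omega_i]^\times,\qquad J_i\dot\omega_i=-\omega_i\times J_i\omega_i+\tau_i .
\end{equation}
An edge $l$ with head $i$ and tail $j$ carries $\bar R_l=R_j^\top R_i$ and a scalar $\xi_l$. Agent $i$ carries an auxiliary state $(Q_i,\zeta_i)\in SO(3)\times\mathbb R$. Given an edge potential $U$ and an auxiliary potential $W$, let
\[
\tilde Q_i=Q_i^\top R_i,\quad \sigma_i=g_W(\tilde Q_i,\zeta_i),\quad g_l=g_U(\bar R_l,\xi_l).
\]
The controller flows according to
\begin{gather}
\begin{gathered}
\dot Q_i=k_QQ_i[\tilde Q_i\sigma_i]^\times,\qquad
\dot\zeta_i=-k_\zeta\,\partial_\zeta W(\tilde Q_i,\zeta_i),\\
\dot\xi_l=-k_\xi\,\partial_\xi U(\bar R_l,\xi_l),
\end{gathered}\label{e:flow}\\
\begin{aligned}
\tau_i={}&k_R\Big(\sum_{l\in\mathcal M_i^-}\bar R_lg_l-\sum_{l\in\mathcal M_i^+}g_l\Big)\\
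&-k\sigma_i-\bar k\sum_{j\in\mathcal N_i}(\sigma_i-\sigma_j),
\end{aligned}\label{e:tau}
\end{gather}
where $k_R,k_Q,k_\zeta,k_\xi,k>0$ and $\bar k\ge0$. In particular, $\dot{\tilde Q}_i=\tilde Q_i[\omega_i-k_Q\sigma_i]^\times$. For nonempty finite sets $\Xi,\Pi\subset\mathbb R$, define
\begin{align*}
\mu_U(R,\xi)&=U(R,\xi)-\min_{\phi\in\Xi}U(R,\phi),\\
\mu_W(R,\zeta)&=W(R,\zeta)-\min_{\phi\in\Pi}W(R,\phi).
\end{align*}
The gap of $\xi_l$ is $\mu_U(\bar R_l,\xi_l)$, with threshold $\delta_U>0$. The gap of $\zeta_i$ is $\mu_W(\tilde Q_i,\zeta_i)$, with threshold $\delta_W>0$. The resets are
\begin{equation}\label{e:reset}
\xi_l^+\in\arg\min_{\Xi}U(\bar R_l,\cdot),\quad \zeta_i^+\in\arg\min_{\Pi}W(\tilde Q_i,\cdot).
\end{equation}

\begin{cnd}\label{c:gap}
(a) Every critical point of $U$ other than $(I_3,0)$ satisfies $\mu_U>\delta_U$. (b) Every critical point of $W$ other than $(I_3,0)$ satisfies $\mu_W>\delta_W$.
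\end{cnd}

Throughout, $U$ is the warped trace potential of \cite{WT},
\begin{equation}\label{e:U}
U(R,\zeta)=\tr\big(A(I_3-R\Rot_\zeta)\big)+\tfrac\gamma2\zeta^2,\quad \Rot_\zeta:=\Rot(\zeta,u),
\end{equation}
with $A=A^\top>0$, $u\in\mathbb S^2$ and $\gamma>0$. By \eqref{e:id},
\[
g_U=\psi(\Rot_\zeta AR),\qquad \partial_\zeta U=\gamma\zeta+2u^\top g_U .
\]
The explicit scheme of \cite{BBT} takes $W=U$. The torques are then bounded, so the velocities are bounded on bounded time intervals. The scalar states remain bounded, and a reset brings its gap to zero. Hence jumps do not accumulate, and every maximal solution exists for all $t\ge0$.

The closed loop is autonomous in $(\bar R_l,\xi_l,\tilde Q_i,\zeta_i,\omega_i)$. Let $\mathcal A$ be the equilibrium at which all these rotations equal $I_3$ and all the other variables vanish. For $\bar k=0$, \cite[Theorem~3]{BBT} states that $\mathcal A$ is globally asymptotically stable on every tree under Condition~\ref{c:gap}, for all gains and inertias. The last term of \eqref{e:tau} is the relative damping suggested there.

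\textbf{\textit{Problem}}: Determine whether $\mathcal A$ remains globally asymptotically stable when $\bar k>0$.

\section{Unbounded Spin-Up with the Warped Trace Potential}\label{s:neg}
In this section, $W=U$.

\subsection{Silent Axes}
Suppose that a body spins fast about a body axis $e\in\mathbb S^2$. Then $\tilde Q$ runs around the circle $\{T\in SO(3):Te=n\}$, while $n\in\mathbb S^2$ and $\zeta$ vary slowly. The mean of $T$ over this circle is $ne^\top$, so the mean of $U$ is
\begin{equation}\label{e:Ue}
U_e(n,\zeta)=\tr A-e^\top\Rot_\zeta An+\tfrac\gamma2\zeta^2 .
\end{equation}

\begin{dfn}
An axis $e\in\mathbb S^2$ is \emph{silent} if $U_e$ has a nondegenerate local minimum $x(e)=(n(e),\zeta(e))$ on $\mathbb S^2\times\mathbb R$ such that $\mu_W(T,\zeta(e))<\delta_W$ whenever $Te=n(e)$. Having fixed such a minimum, we define the \emph{mean output}
\begin{equation}\label{e:beta}
\beta(e)=\tfrac12\,e\times\Rot_{\zeta(e)}A\,n(e).
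\end{equation}
\end{dfn}

By \eqref{e:id}, $\beta(e)$ is the mean of $g_U$ over the circle. It is perpendicular to $e$. If $e$ is silent, so is $-e$, with $x(-e)=(-n(e),\zeta(e))$ and $\beta(-e)=\beta(e)$.

Let $b$ maximize $\|Ax\|$ over the unit vectors $x\perp u$.

\begin{pro}\label{p:axis}
The following statements hold.
\begin{enumerate}[i)]
\item If $T\in SO(3)$ and $Tb=Ab/\|Ab\|$, then $U(T,\phi)\ge U(T,0)+\gamma\phi^2/2$ for all $\phi\in\mathbb R$.
\item For every $\Pi$ and $\delta_W$, the axis $b$ is silent, with $x(b)=(Ab/\|Ab\|,0)$.
\item Under Condition~\ref{c:gap}(b), $\beta(b)=\dfrac{b\times A^2b}{2\|Ab\|}\ne0$.
\end{enumerate}
\end{pro}
\begin{proof}
See Appendix~\ref{a:axis}.
\end{proof}

\subsection{Divergence of the Network}
We use the following condition on the inertia matrices. It does not involve the gains.

\begin{cnd}\label{c:in}
(a) Each $J_i$ has a major or minor axis $e_i$ that is silent. With $m_i$ the moment about $e_i$ and $m_i',m_i''$ the other principal moments, set
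\[
\nu_i=\sqrt{\Big(\frac{m_i}{m_i'}-1\Big)\Big(\frac{m_i}{m_i''}-1\Big)},\quad
c_i=\frac1{m_i}\sum_{j\in\mathcal N_i}e_i^\top\beta(e_j).
\]
(b) For all integers $p_i,q_i$ with $1\le\sum_i(|p_i|+|q_i|)\le5$,
\begin{equation}\label{e:nr}
\textstyle\sum_i(p_i+q_i\nu_i)\,c_i\ne0 .
\end{equation}
\end{cnd}

Here $\nu_i$ is the ratio of the nutation frequency to the spin rate, and \eqref{e:nr} excludes finitely many resonances. It implies $c_i\neq0$ and does not depend on the signs of the $e_i$.

\begin{pro}\label{p:gen}
Under Condition~\ref{c:gap}(b), there is an open spherical cap $\mathcal C$ centered at $b$, depending only on $A,u,\gamma,\Pi,\delta_W$, with the following property. Let $\mathcal I$ be the open set of inertia matrices having a major or minor axis in $\mathcal C$. For every connected graph, Condition~\ref{c:in} holds on an open subset of $\mathcal I^N$ of full Lebesgue measure.
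\end{pro}
\begin{proof}
See Appendix~\ref{a:gen}.
\end{proof}

We can now state the first main result.

\begin{thm}\label{t:run}
Consider \eqref{e:body}--\eqref{e:U} with $W=U$, and let Condition~\ref{c:in} hold. Fix any $\bar k>0$ and any $k,k_Q,k_\zeta,k_\xi>0$.
\begin{enumerate}[i)]
\item If $\Xi$ has one element, then for every $k_R>0$ there is a nonempty open set of initial states from which every maximal solution satisfies
\[
\lim_{t\to\infty}\frac{\omega_i(t)}{t}=\bar k\,c_i\,e_i\ne0,\qquad i=1,\dots,N.
\]
\item If $\Xi$ is arbitrary, then for every sufficiently small $k_R>0$ there is a nonempty open set of initial states from which every maximal solution satisfies $\|\omega_i(t)\|\ge\bar k|c_i|t/2$ for all $i$ and all $t\ge0$.
\end{enumerate}
In both cases no $\zeta_i$ is ever reset, and the open set contains states with any prescribed attitudes $R_1,\dots,R_N$.
\end{thm}
\begin{proof}
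See Appendix~\ref{a:run}.
\end{proof}

\begin{rmk}
Linear growth is the fastest that bounded torques allow. The limit in item i) does not depend on $k$, so stronger absolute damping does not reduce it. The initial speeds used in the proof are large, and the theorem is therefore consistent with convergent simulations started at low speed.
\end{rmk}

\begin{rmk}
By Proposition~\ref{p:gen}, Condition~\ref{c:in} holds for inertias arbitrarily close to $(J,\dots,J)$, for any $J\in\mathcal I$. Arbitrarily weak heterogeneity is thus enough. If all the axes $e_i$ coincide, then $c_i=0$ and the theorem does not apply.
\end{rmk}

The same proof limits the robustness of the original scheme of \cite{BBT}.

\begin{cor}\label{c:bias}
Let $W=U$ and $\bar k=0$, let $\Xi$ have one element, and let Condition~\ref{c:in}(a) hold with irrational $\nu_i$. Add a constant offset $\tau_i^0$ to each torque. For almost every $(\tau_1^0,\dots,\tau_N^0)$, however small, there is a nonempty open set of initial states from which $\omega_i(t)/t\to(e_i^\top\tau_i^0/m_i)e_i\ne0$ for all $i$.
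\end{cor}
\begin{proof}
See Appendix~\ref{a:run}.
\end{proof}

\section{Global Synchronization with Velocity-Free Relative Damping}\label{s:pos}
The divergence above is possible because the flow set of the auxiliary system contains a full revolution at constant $\zeta$. We now choose $W$ so that every sustained fast rotation causes resets. The energy lost at these resets acts like dry friction.

Fix $r\in(0,1)$. With $w_2=[0~1~0]^\top$ and $w_3=[0~0~1]^\top$, let
\[
P(\zeta)=\Rot\big(\tfrac r5\zeta,w_3\big)\,\Rot\big(\tfrac{\sqrt2r}5\zeta,w_2\big)\,\Rot\big(\tfrac{\sqrt3r}5\zeta,w_3\big).
\]
Then $P'=[\varpi(\zeta)]^\times P$ with $\|\varpi\|\le r$. The curve $P$ is dense in $SO(3)$, by Kronecker's theorem and the surjectivity of Euler angles. Define
\begin{equation}\label{e:W}
W(R,\zeta)=\tr\big(I_3-RP(\zeta)\big)+\tfrac{\gamma_W}2\zeta^2,\qquad\delta_W=r^2 .
\end{equation}
By compactness, there is a finite set $\Pi$ with $\min_{\phi\in\Pi}\tr(I_3-RP(\phi))\le r^4/2$ for all $R$. Choose $\gamma_W>0$ so that $\gamma_W\phi^2\le r^4$ on $\Pi$. Then
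\begin{equation}\label{e:net}
\min_{\phi\in\Pi}W(R,\phi)\le r^4\qquad\text{for all }R\in SO(3).
\end{equation}
Here $g_W=\psi(P(\zeta)R)$ and $\partial_\zeta W=\gamma_W\zeta+2\varpi^\top g_W$. Every critical point other than $(I_3,0)$ is therefore a half turn with $\zeta=0$, where $W=4$. Hence Condition~\ref{c:gap}(b) holds.

For $\lambda\in[0,1)$, we reset $\zeta_i$ by
\begin{equation}\label{e:part}
\zeta_i^+\in\arg\min_{\phi\in\Pi}W\big(\tilde Q_i\exp(-\lambda[\sigma_i]^\times),\phi\big).
\end{equation}
For $\lambda=0$ this is the rule \eqref{e:reset}. For $\lambda>0$ it retains approximately the fraction $\lambda$ of the output $\sigma_i$.

\begin{thm}\label{t:gas}
Let $\mathcal G$ be a tree with degrees at most $d$, let $\underline mI_3\le J_i\le\overline mI_3$ with $\underline m>0$, and let Condition~\ref{c:gap}(a) hold. Take any $k_R,k_Q,k_\zeta,k_\xi,k>0$, any $\bar k\ge0$, and $\lambda\in[0,1)$ such that
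\begin{equation}\label{e:gain}
(1-\lambda)\,\bar k\,d<(1+\lambda)\,k .
\end{equation}
There is $r_0>0$, depending only on the gains and on $\lambda,A,d,\underline m,\overline m$, such that the following holds for $0<r\le r_0$. With the auxiliary potential \eqref{e:W} and the reset \eqref{e:part} for $\zeta_i$, the equilibrium $\mathcal A$ is globally asymptotically stable, and every solution has finitely many jumps.
\end{thm}
\begin{proof}
See Appendix~\ref{a:gas}.
\end{proof}

\begin{rmk}
Inequality \eqref{e:gain} holds for any $\bar k$ once $\lambda$ is close to one, and $r_0$ does not depend on $N$. If $\bar kd<k$, one may take $\lambda=0$. The closed loop is then the generic law suggested in \cite{BBT}, with a different auxiliary potential. The price is a large reset set and a damping torque that saturates at order $r$. We have not tried to optimize either.
\end{rmk}

\section{EXAMPLE}\label{s:ex}
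We verify Condition~\ref{c:in} for two agents with the parameters used in \cite{BBT}: $W=U$, $A=\operatorname{diag}(5,8.57,12)$, $u\approx[0~~0.6455~~0.7638]^\top$, $\gamma=1.9251$ and $\Xi=\Pi=\{0.9\pi\}$. The numbers below are rounded values of closed-form expressions. One finds
\begin{gather*}
b\approx[0~~0.7638~~{-0.6455}]^\top,\qquad b\times u=[1~0~0]^\top,\\
\|Ab\|\approx10.14,\qquad\kappa:=u^\top A^2b\approx-34.8 .
\end{gather*}
Take $e_1=b$, which is silent, and $e_2=\Rot_\vartheta b$. Minimizing $U_{e_2}$ over $n$ leaves $\tr A-f(\vartheta-\zeta)+\gamma\zeta^2/2$, where
\[
f(\chi)=\|A\Rot_\chi b\|=\big(\|Ab\|^2\cos^2\chi+25\sin^2\chi\big)^{1/2}.
\]
Set $\chi=0.05$, $\zeta=-f'(\chi)/\gamma\approx0.199$ and $\vartheta=\chi+\zeta\approx0.249$. Since $f''(\chi)<0$, this gives a nondegenerate minimum, with $n=A\Rot_\chi b/f(\chi)$.

To check that $e_2$ is silent, let $Te_2=n$ and apply identity \eqref{e:diff} of Appendix~\ref{a:axis} with $\phi=0.9\pi$. The first bracket there is at most $17$ in absolute value. Since $T\Rot_\zeta\Rot_\chi b=n$ and $\|b-\Rot_\chi b\|\le\chi$, the second is at least $f(\chi)-24\chi-5>3.9$. Moreover $|\sin\theta|\le1/2$ and $\cos\theta\le0$. Thus
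\[
U(T,\phi)-U(T,\zeta)>-8.5+3.9+7.6>0,
\]
and the gap is negative on the whole circle. From \eqref{e:beta},
\[
m_1c_1=\frac{\kappa\cos\chi\sin\vartheta}{2f(\chi)}\approx-0.42,\quad
m_2c_2=-\frac{\kappa\sin\vartheta}{2f(0)}\approx0.42 .
\]
Now take two bodies with major axes $e_1$ and $e_2$, which are about $14^\circ$ apart. By the last paragraph of Appendix~\ref{a:gen}, \eqref{e:nr} holds for almost all principal moments. For such bodies and all positive gains, Theorem~\ref{t:run} gives solutions along which each angular momentum grows at the asymptotic rate of about $0.42\,\bar k$.

\section{CONCLUSIONS}\label{s:con}
With the warped trace potential, the global velocity-free synchronization theorem of \cite{BBT} cannot be extended to any positive gain on the differences of auxiliary outputs. The obstruction is a silent axis whose mean output is made nonzero by the gap condition itself. A potential without such an axis, combined with partial resets, permits any relative damping gain on trees with bounded degrees and inertias. Two cases remain open for the warped trace potential: identical agents, and several edge reset values together with strong attitude coupling.

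\appendices
\section{Proof of Proposition \ref{p:axis}}\label{a:axis}
Let $a=b\times u$. Then $[u]^\times=ba^\top-ab^\top$ and
\[
I_3-\Rot_\theta=-\sin\theta\,[u]^\times+(1-\cos\theta)(aa^\top+bb^\top).
\]
For any $T,\zeta,\phi$, with $T'=T\Rot_\zeta$ and $\theta=\phi-\zeta$, it follows that
\begin{align}
U(T,\phi)-U(T,\zeta)={}&-\sin\theta\,\big[a^\top AT'b-b^\top AT'a\big]\nonumber\\
&+(1-\cos\theta)\big[a^\top AT'a+b^\top AT'b\big]\nonumber\\
&+\tfrac\gamma2(\phi^2-\zeta^2).\label{e:diff}
\end{align}
The choice of $b$ gives $a^\top A^2b=0$ and $\|Aa\|\le\|Ab\|$. Let $\zeta=0$ and $Tb=Ab/\|Ab\|$. Then
\[
a^\top ATb=\frac{a^\top A^2b}{\|Ab\|}=0,\quad b^\top ATa=\|Ab\|(Tb)^\top Ta=0,
\]
and the second bracket is at least $\|Ab\|-\|Aa\|\ge0$. This proves i). In particular, $\mu_W(T,0)\le0$ on this circle.

Next, let $w(\zeta)=A\Rot_\zeta^\top b$. Since $\Rot_\zeta^\top b\perp u$, we have $\|w\|\le\|Ab\|$. Therefore
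\[
U_b(n,\zeta)-U_b\Big(\frac{Ab}{\|Ab\|},0\Big)\ge\frac{\|w\|}2\Big\|n-\frac{w}{\|w\|}\Big\|^2+\frac\gamma2\zeta^2 .
\]
As $w/\|w\|$ is Lipschitz in $\zeta$, the right side dominates a positive multiple of the squared distance to $(Ab/\|Ab\|,0)$. This point is thus a nondegenerate minimum, which proves ii).

Finally, suppose that $b\times A^2b=0$. Then $b$ is an eigenvector of $A^2$, and hence of $A>0$. The half turn $T=\Rot(\pi,b)$ satisfies $Tb=Ab/\|Ab\|$, so $\mu_W(T,0)\le0$. But $AT$ is symmetric, so $(T,0)$ is a critical point. This contradicts Condition~\ref{c:gap}(b) and proves iii).

\section{Proof of Proposition \ref{p:gen}}\label{a:gen}
By the analytic implicit function theorem, $x(b)$ continues to a nondegenerate minimum $x(e)$, analytic in $e$, on a cap $\mathcal C$ of radius less than $\pi/4$. The inequality $\mu_W<\delta_W$ holds on the compact circle associated with $b$, so it persists if $\mathcal C$ is small. Then every $e\in\mathcal C$ is silent, and $\beta$ is analytic on $\mathcal C$. Each $J\in\mathcal I$ has exactly one major or minor axis in $\mathcal C$, and $e,m,\nu$ depend analytically on $J$. Hence \eqref{e:nr} defines an open set.

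For each $i$, the function $\sum_{j\in\mathcal N_i}e_i^\top\beta(e_j)$ is analytic on the connected set $\mathcal C^N$. When $e_j=b$ for all $j\ne i$, it equals $d_ie_i^\top\beta(b)$, which is not identically zero by Proposition~\ref{p:axis}. Its zero set is therefore null. Since $J\mapsto e$ is a submersion, all the $c_i$ are nonzero for almost all inertias.

Fix axes for which all the $c_i$ are nonzero. For almost all principal moments, the $\nu_i$ are irrational. In a sum \eqref{e:nr}, choose $i$ with $(p_i,q_i)\ne(0,0)$, so that the $i$th term is nonzero. Replacing $J_i$ by $\theta J_i$ divides this term by $\theta$ and leaves the others unchanged. The sum thus vanishes for at most one $\theta>0$, and Fubini's theorem completes the proof.

\section{Proof of Theorem \ref{t:run} and Corollary \ref{c:bias}}\label{a:run}
We treat both statements together, with $\tau_i^0=0$ for the theorem. Let
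\[
\alpha_i=\bar kc_i+e_i^\top\tau_i^0/m_i .
\]
Then \eqref{e:nr} holds with $\alpha_i$ in place of $c_i$. For the corollary, this excludes finitely many hyperplanes of offsets. Since $\beta$ is even, replacing $e_i$ by $-e_i$ changes the sign of $\alpha_i$ alone. We may therefore assume that all $\alpha_i>0$.

\subsection{Coordinates and Standing Bounds}
Write $J_i\omega_i=m_is_iv_i$, with $s_i>0$ and $v_i\in\mathbb S^2$, and set
\begin{gather*}
n_i=\tilde Q_iv_i,\qquad x_i=(n_i,\zeta_i),\qquad x_i^*=x(e_i),\\
D_i=m_iJ_i^{-1}-I_3,\qquad\Omega_i=[e_i]^\times D_i .
\end{gather*}
We drop the index when only one agent is involved. The symmetric matrix $D$ annihilates $e$ and is definite on $e^\perp$. On that plane, $\Omega$ has zero trace and determinant $\nu^2$, so its eigenvalues are $\pm\mathrm i\nu$. We have $\omega=s(v+Dv)$, and \eqref{e:body} gives
\begin{equation}\label{e:sv}
\begin{gathered}
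m\dot s=v^\top\tau,\qquad \dot v=s\,v\times Dv+\frac{(I_3-vv^\top)\tau}{ms},\\
\frac d{dt}(Rv)=\frac{R(I_3-vv^\top)\tau}{ms}.
\end{gathered}
\end{equation}

Consider the averaged auxiliary system
\begin{equation}\label{e:avg}
\dot n=\tfrac{k_Q}2(I_3-nn^\top)A\Rot_\zeta^\top e,\qquad\dot\zeta=-k_\zeta\,\partial_\zeta U_e .
\end{equation}
It is a gradient system for $U_e$ on $\mathbb S^2\times\mathbb R$, so $x^*$ is locally exponentially stable.

Let $0<\eps\le\rho$, and shift time so that the initial time is $t_0\ge\eps^{-2}$. We take $|\xi_l|<1$ initially, so the $\xi_l$ and $\dot\xi_l$ are bounded by a constant for all time. We work on a time interval starting at $t_0$ on which, for all $i$,
\begin{equation}\label{e:boot}
|s_i-\alpha_it|\le\rho t,\quad\|v_i-e_i\|\le\eps,\quad\|x_i-x_i^*\|\le\rho .
\end{equation}
The constant $\rho\le\min\{1,\alpha_1,\dots,\alpha_N\}/4$ is fixed, independently of $\eps$, so small that:
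\begin{itemize}
\item \eqref{e:boot} implies $|\sum_i(p_i+q_i\nu_i)s_i|\ge\rho t$ for all the integers in Condition~\ref{c:in}(b);
\item solutions of \eqref{e:avg} starting within $\rho$ of $x_i^*$ satisfy a uniform exponential stability estimate;
\item \eqref{e:boot} implies $\mu_W(\tilde Q_i,\zeta_i)<\delta_W$, so that no $\zeta_i$ is reset.
\end{itemize}
The last requirement can be met by compactness, because $\tilde Q_iv_i=n_i$ and $e_i$ is silent.

The constants in $O(\cdot)$, and the positive constants $C$ and $c_0$, do not depend on $\eps$, $t_0$, $t$ or the solution. For item ii) we assume $k_R\le\eps^2$, and they do not depend on $k_R$ either. We repeatedly use $\tau_i=O(1)$ and $1\le t\eps^2$.

Define
\[
z=(I_3-ee^\top)v,\quad y=z/\eps,\quad K=[e\times z]^\times,\quad S=R(I_3+K).
\]
Then $y$ and $S$ are bounded and $v=e+z+O(\eps^2)$. Consequently,
\begin{equation}\label{e:Rhat}
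\begin{gathered}
\hat R:=S(I_3-\eps[e\times y]^\times)=R+O(\eps^2),\\
Q^\top Se=n+O(\eps^2).
\end{gathered}
\end{equation}
For a polynomial $F$ in the variables $S_i\in\mathbb R^{3\times3}$ and $y_i\in e_i^\perp$, let $\langle F\rangle$ be its mean under the torus action
\[
S_i\mapsto S_i\Rot(\varphi_i,e_i),\qquad y_i\mapsto\exp(\vartheta_i\Omega_i/\nu_i)\,y_i,
\]
where the $2N$ angles range independently over $[0,2\pi]$.

\begin{lem}\label{l:avg}
Suppose that \eqref{e:boot} holds on an interval $I$ of length at most one. Let $F$ be a polynomial of degree at most five in the $S_i$ and $y_i$, whose time-dependent coefficients have size and total variation $O(1)$ on $I$. Then, along the solution, $\int_I(F-\langle F\rangle)\,dt=O(\eps^2)$.
\end{lem}
\begin{proof}
See Appendix~\ref{a:avg}.
\end{proof}

\subsection{The Averaged Torque}
By \eqref{e:id}, the edge between $i$ and $j$ contributes $-k_R\psi(B_{ij}R_j^\top R_i)$ to $\tau_i$. Here $B_{ij}=\Rot_{\xi_l}A$ if $i$ is the head, and $B_{ij}=A\Rot_{\xi_l}^\top$ if $i$ is the tail. Put $M_i=\Rot_{\zeta_i}AQ_i^\top$, so that $\sigma_i=\psi(M_iR_i)$. By \eqref{e:Rhat}, $\tau_i=\hat\tau_i+O(\eps^2)$, where
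\begin{align*}
\hat\tau_i&=-\psi(G_i\hat R_i)+\bar k\sum_{j\in\mathcal N_i}\psi(M_j\hat R_j)+\tau_i^0,\\
G_i&=(k+\bar kd_i)M_i+k_R\sum_{j\in\mathcal N_i}B_{ij}\hat R_j^\top .
\end{align*}
For item ii), the sum in $G_i$ contributes $O(\eps^2)$ and we omit it.

The polynomial $\hat\tau_i$ has degree at most four, and its coefficients satisfy the hypothesis of Lemma~\ref{l:avg}. Indeed, $Q_i$ and $\zeta_i$ move at bounded speed. If $\Xi=\{\phi\}$, then $\xi_l=\phi$ after a reset, and its gap is at most $C|\xi_l-\phi|$ uniformly in $\bar R_l$. Successive resets of $\xi_l$ are therefore separated by a fixed positive time, however fast the bodies spin.

The mean of $\hat R_i$ over $\varphi_i$ is $S_ie_i(e_i+\eps y_i)^\top$. Hence the mean of $\hat\tau_i$ over $\varphi_i$ is
\begin{equation}\label{e:partial}
-\tfrac12(e_i+\eps y_i)\times w+\bar k\sum_{j\in\mathcal N_i}\psi(M_j\hat R_j)+\tau_i^0,
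\end{equation}
where $w=G_iS_ie_i$ does not involve $y_i$. Since $\langle\hat R_j\rangle=S_je_je_j^\top$, equations \eqref{e:beta} and \eqref{e:Rhat} give
\begin{equation}\label{e:axial}
\langle e_i^\top\hat\tau_i\rangle=m_i\alpha_i+O\big(\eps^2+\max_j\|x_j-x_j^*\|\big).
\end{equation}
We also need the exact cancellation
\begin{equation}\label{e:cancel}
\langle y_i^\top D_i\hat\tau_i\rangle=0 .
\end{equation}
To see it, multiply \eqref{e:partial} by $y_i^\top D_i$ and average over $\vartheta_i$. The terms linear in $y_i$ vanish. The remaining term is a multiple of
\[
(Dy)^\top(y\times w)=w^\top(Dy\times y)=(w^\top e)\,y^\top\Omega y .
\]
Its mean is zero, because $y^\top\Omega y$ is the derivative of $\|y\|^2/2$ along the periodic flow $\dot y=\Omega y$.

\subsection{Three Estimates}
\emph{Auxiliary states.} By \eqref{e:flow}, \eqref{e:sv} and \eqref{e:id},
\[
\dot n=-k_Q\,\psi(\tilde Q\Rot_\zeta A)\times n+O(1/t).
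\]
The main term here and $\dot\zeta$ are affine in $\tilde Q=Q^\top\hat R+O(\eps^2)$, with coefficients that move at bounded speed. Moreover, $\langle Q^\top\hat R\rangle=ne^\top+O(\eps^2)$, and substituting $ne^\top$ for $\tilde Q$ gives \eqref{e:avg}. By Lemma~\ref{l:avg}, $x_i$ satisfies the integral form of \eqref{e:avg} with error $O(\eps^2)$ on every interval of length at most one.

Choose a fixed time $T_*$ in which \eqref{e:avg} halves the distance to $x_i^*$ on the $\rho$-ball. By Gronwall's inequality, over any interval of length $T_*$ the state $x_i$ stays within $O(\eps^2)$ of the solution of \eqref{e:avg} with the same starting point. Iteration gives
\begin{equation}\label{e:E1}
\|x_i(t)-x_i^*\|\le Ce^{-c_0(t-t_0)}\|x_i(t_0)-x_i^*\|+C\eps .
\end{equation}

\emph{Spin rates.} We have $m_i\dot s_i=e_i^\top\hat\tau_i+O(\eps)$. Apply Lemma~\ref{l:avg}, \eqref{e:axial} and \eqref{e:E1}, and sum over at most $t$ intervals of length at most one. This yields
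\begin{align}
|s_i(t)-\alpha_it|\le{}&|s_i(t_0)-\alpha_it_0|+C\eps t\nonumber\\
&+C\max_j\|x_j(t_0)-x_j^*\|.\label{e:E2}
\end{align}

\emph{Nutation.} The quantity $E=s^2v^\top Dv$ is a linear combination of $\omega^\top J\omega$ and $\|J\omega\|^2$, and it satisfies
\[
\dot E=\frac{2s}m\,v^\top D\tau=\frac{2s\eps}m\,y^\top D\hat\tau+O(t\eps^3).
\]
On an interval of length at most one, $s$ changes by $O(1)$. Freezing $s$ therefore costs $O(\eps)=O(t\eps^3)$. By Lemma~\ref{l:avg} and \eqref{e:cancel}, $E$ changes by $O(t\eps^3)$ on such an interval. Hence $|E(t)-E(t_0)|\le C\eps^3t^2$. Since $D$ is definite on $e^\perp$, $|E|$ is comparable to $t^2\|v-e\|^2$, and so
\begin{equation}\label{e:E3}
\|v_i(t)-e_i\|\le C\,\frac{t_0}t\,\|v_i(t_0)-e_i\|+C\eps^{3/2}.
\end{equation}

\subsection{Conclusion}
Take $t_0=\eps^{-2}$, and consider the initial states satisfying $|\xi_l|<1$ and
\[
|s_i-\alpha_it_0|<\eps t_0,\quad\|v_i-e_i\|<\eps^2,\quad\|x_i-x_i^*\|<\eps .
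\]
They form a nonempty open set. The attitudes $R_i$ are unrestricted, since $n_i$ can be set through $Q_i$. As long as \eqref{e:boot} holds, \eqref{e:E1}--\eqref{e:E3} bound its three left sides by $C\eps t$, $C\eps^{3/2}$ and $C\eps$. For small $\eps$, these are strictly smaller than the right sides of \eqref{e:boot}. By continuity, \eqref{e:boot} holds for all $t\ge t_0$. In particular, no $\zeta_i$ is reset, and $\|\omega_i\|\ge(1-C\eps)s_i\ge\alpha_it/2$. This proves item ii).

For item i) and the corollary, let $\eps_*=\limsup_{t\to\infty}\max_i\|v_i-e_i\|$, so that $\eps_*<\eps$. For any $\eps'\in(\eps_*,\eps]$, the bounds \eqref{e:boot} hold with $\eps'$ from some time $t_0'\ge(\eps')^{-2}$ on. The three estimates then apply with the same constants. From \eqref{e:E3} we get $\eps_*\le C(\eps')^{3/2}$, and hence $\eps_*\le C\eps_*^{3/2}$. Since $C\eps^{1/2}<1$, this forces $\eps_*=0$. Now \eqref{e:E2} applies with arbitrarily small $\eps'$ and gives $s_i/t\to\alpha_i$. Therefore $\omega_i/t\to\alpha_ie_i$.

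\section{Proof of Lemma \ref{l:avg}}\label{a:avg}
We have $Dv=Dz$, and $z\times Dz$ is parallel to $e$. Projecting the equation for $v$ in \eqref{e:sv} onto $e^\perp$ gives
\[
\dot z=s(e^\top v)\Omega z+O(1/t)=s\Omega z+O(t\eps^3).
\]
Since $e\times\Omega z=-Dz$, it follows that $\dot K=-s[Dz]^\times+O(t\eps^3)$. Using $\omega=s(e+z+Dz)+O(t\eps^2)$, we obtain
\[
\dot S=sR\big([e]^\times+[z]^\times+[e]^\times K\big)+O(t\eps^2).
\]
Moreover, $[e]^\times K-K[e]^\times=[e\times(e\times z)]^\times=-[z]^\times$. Thus
\begin{equation}\label{e:nf}
\dot S=sS[e]^\times+O(t\eps^2),\qquad\dot y=s\Omega y+O(t\eps^2).
\end{equation}

Choose complex linear coordinates that diagonalize the maps $S_i\mapsto S_i[e_i]^\times$ and $y_i\mapsto\Omega_iy_i$. Their eigenvalues are $0,\pm\mathrm i$ and $\pm\mathrm i\nu_i$. The torus action multiplies a monomial $Z$ of degree at most five by $\exp(\mathrm i\sum_i(p_i\varphi_i+q_i\vartheta_i))$, where $\sum_i(|p_i|+|q_i|)\le5$. The difference $F-\langle F\rangle$ is a sum of a bounded number of terms $g(t)Z$ with $(p,q)\ne0$.

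For such a term, let $\Lambda$ be the value of $\sum_i(p_i+q_i\nu_i)s_i$ at the left endpoint $t$ of $I$. Then $|\Lambda|\ge\rho t$. The $s_i$ change by $O(1)=O(t\eps^2)$ on $I$, so \eqref{e:nf} gives $\dot Z=\mathrm i\Lambda Z+O(t\eps^2)$. Equivalently, $Z=\dot Z/(\mathrm i\Lambda)+O(\eps^2)$. Since $Z$ is bounded and continuous and $g$ has bounded variation, integration by parts gives $\int_Ig\dot Z\,dt=O(1)$. Hence $\int_IgZ\,dt=O(1/t+\eps^2)=O(\eps^2)$.

\section{Proof of Theorem \ref{t:gas}}\label{a:gas}
In this appendix, the positive constants $C$ and $c_0$ depend only on the gains and on $\lambda,A,d,\underline m,\overline m$. The parameter $r$ is small in terms of these data. Write $X_i=P(\zeta_i)\tilde Q_i$ and $W_i=W(\tilde Q_i,\zeta_i)$, so that $\sigma_i=\psi(X_i)$. A rotation $X$ of angle $\theta\in[0,\pi]$ satisfies
\[
\tr(I_3-X)=\|X-I_3\|^2=4\sin^2\tfrac\theta2,\qquad\|\psi(X)\|=\sin\theta .
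\]
In particular, $\|\sigma_i\|^2\le W_i$.

\emph{An invariant set.} By \eqref{e:net} and \eqref{e:part}, a reset gives $X_i^+=Y\exp(\lambda[\sigma_i]^\times)$, where $\|Y-I_3\|^2+\gamma_W(\zeta_i^+)^2/2\le r^4$. Since $\|X_i^+-I_3\|\le\|Y-I_3\|+\lambda\|\sigma_i\|$, we obtain
\begin{equation}\label{e:contr}
\sqrt{W_i^+}\le\lambda\|\sigma_i\|+r^2\le(\lambda+r)\sqrt{W_i}.
\end{equation}
The last step uses $W_i\ge r^2$, which holds at every reset. Assume $\lambda+r<1$, and let
\[
\mathcal K=\{W_i\le r^2+r^4\text{ for all }i\}.
\]
This set is a neighborhood of $\mathcal A$. It contains the flow set by \eqref{e:net}, and it is preserved by jumps by \eqref{e:contr}. At any one instant, each $\xi_l$ is reset at most once and each $\zeta_i$ finitely often. Every maximal solution therefore enters $\mathcal K$ after finitely many jumps at $t=0$ and stays there. On $\mathcal K$, we have $\|\sigma_i\|\le r+r^3$ and $\|X_i-I_3\|\le2\|\sigma_i\|$.

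\emph{A Lyapunov function.} Let $k_i=k+\bar kd_i$ and
\[
h_i=\frac{\|\omega_i\|^2\,\omega_i}{(1+\|\omega_i\|^2)^{3/2}},\qquad H_i=h_i^\top\omega_i=\|h_i\|\,\|\omega_i\| .
\]
Define $V=V_0-r^{3/2}\sum_ih_i^\top\sigma_i$, where
\begin{align*}
V_0={}&k_R\sum_lU(\bar R_l,\xi_l)+\sum_i\big(\omega_i^\top J_i\omega_i+k_iW_i\big)\\
&-\bar k\sum_i\sum_{j\in\mathcal N_i}\sigma_i^\top\sigma_j .
\end{align*}
We have $\|h_i\|\le\|\omega_i\|$, $\|\sigma_i\|^2\le W_i$ and
\begin{equation}\label{e:lap}
\textstyle\sum_i\sum_{j\in\mathcal N_i}\sigma_i^\top\sigma_j\le\sum_id_i\|\sigma_i\|^2 .
\end{equation}
For small $r$, it follows that
\[
V\ge k_R\sum_lU(\bar R_l,\xi_l)+\tfrac12\sum_i\big(\omega_i^\top J_i\omega_i+kW_i\big).
\]
Thus $V$ is proper and positive definite with respect to $\mathcal A$.

\emph{Jumps in $\mathcal K$.} Simultaneous resets can be carried out one at a time. A reset of $\xi_l$ lowers $V$ by at least $k_R\delta_U$. At a reset of $\zeta_i$,
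\[
W_i\ge r^2,\quad W_i^+\le\lambda^2r^2+Cr^3,\quad\|\sigma_i^+-\lambda\sigma_i\|\le Cr^2 .
\]
The term of $V$ containing $h_i$ changes by at most $Cr^{5/2}$. Hence
\begin{align*}
V^+-V&\le-k_i(1-\lambda^2)r^2+2\bar kd_i(1-\lambda)r^2+Cr^{5/2}\\
&=-(1-\lambda)\big[(1+\lambda)k-(1-\lambda)\bar kd_i\big]r^2+Cr^{5/2}.
\end{align*}
By \eqref{e:gain}, this is at most $-c_0r^2$ for small $r$.

\emph{Flows.} Let $\chi_i=(\|\sigma_i\|^2+\dot\zeta_i^2)^{1/2}$. From $\dot X_i=X_i[\omega_i-k_Q\sigma_i]^\times+\dot\zeta_i[\varpi(\zeta_i)]^\times X_i$, we get
\begin{equation}\label{e:sig}
\begin{gathered}
\dot\sigma_i=\omega_i-k_Q\sigma_i+\Delta_i,\\
\|\Delta_i\|\le C\|\sigma_i\|\,\|\omega_i\|+Cr\chi_i .
\end{gathered}
\end{equation}
Also $\dot W_i=2\sigma_i^\top(\omega_i-k_Q\sigma_i)-\dot\zeta_i^2/k_\zeta$. For an edge with head $i$ and tail $j$,
\[
\tfrac d{dt}U(\bar R_l,\xi_l)=2g_l^\top(\omega_i-\bar R_l^\top\omega_j)-\dot\xi_l^2/k_\xi .
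\]
In $\dot V_0$, the terms pairing a velocity with some $g_l$ or $\sigma_j$ cancel against $2\sum_i\omega_i^\top\tau_i$. Using \eqref{e:lap}, we are left with
\[
\dot V_0\le-\frac{k_R}{k_\xi}\sum_l\dot\xi_l^2-c_0\sum_i\chi_i^2+2\bar k\sum_i\sum_{j\in\mathcal N_i}\|\sigma_j\|\,\|\Delta_i\| .
\]
For each $\eta>0$ there is $C_\eta$ such that $\|\omega_i\|\le\eta+C_\eta H_i$. By \eqref{e:sig}, the last sum is therefore at most
\begin{equation}\label{e:err}
\textstyle C\sum_i\big[(\eta+r)\chi_i^2+C_\eta r^2H_i\big].
\end{equation}
The torques are bounded, so $\|\dot\omega_i\|\le C(1+\|\omega_i\|^2)$. Differentiating $h_i$ gives
\[
\|\dot h_i\|\le\frac{C\|\omega_i\|^2}{(1+\|\omega_i\|^2)^{1/2}}\le C\big(\sqrt{H_i}+H_i\big).
\]
Together with $\|h_i\|\le\sqrt{H_i}$ and \eqref{e:sig}, this yields, for small $r$,
\[
\tfrac d{dt}(h_i^\top\sigma_i)\ge H_i-CrH_i-C\chi_i\sqrt{H_i}\ge\tfrac12H_i-C\chi_i^2 .
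\]
Choose $\eta$ so that $C\eta\le c_0/4$ in \eqref{e:err}, and then take $r$ small. Since $r^2=o(r^{3/2})$, we conclude that
\begin{equation}\label{e:Vdot}
\dot V\le-\frac{k_R}{k_\xi}\sum_l\dot\xi_l^2-\frac{c_0}2\sum_i\chi_i^2-\frac{r^{3/2}}4\sum_iH_i .
\end{equation}

\emph{Convergence.} The function $V$ is nonincreasing in $\mathcal K$ and drops by a fixed amount at each jump. Hence $\mathcal A$ is stable, and solutions are bounded and jump finitely often. Flow is possible from every state at which no reset is allowed, so maximal solutions exist for all $t\ge0$.

After its last jump, a solution follows a smooth vector field inside the closed flow set. Its limit set is invariant and lies in the flow set, and $V$ is constant on it. By \eqref{e:Vdot}, on this set $\omega_i=0$, $\sigma_i=0$, $\dot\zeta_i=0$ and $\dot\xi_l=0$. Invariance gives $\tau_i=0$, so the edge terms in \eqref{e:tau} sum to zero at every vertex. Removing the leaves of the tree one at a time shows that every $g_l$ vanishes. All the pairs $(\bar R_l,\xi_l)$ and $(\tilde Q_i,\zeta_i)$ are thus critical points whose gaps do not exceed their thresholds. By Condition~\ref{c:gap}, they equal $(I_3,0)$, and the limit set is $\mathcal A$.

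\end{document}
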